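# The asymptotic cost of monotonicity in error correcting codes using tree-like multilayer perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error correcting codes are considered in which the message is the Ising weight vector of a tree-like network with $K$ hidden units and uniformly random inputs. We ask how close such a code can come to the Shannon bound if the network output is nondecreasing in every hidden field. The channel is a Binary Asymmetric Channel (BAC) with positive flip probabilities whose sum is less than one. Under optimal decoding and at infinite codeword length, the smallest possible rate loss is proved to be an explicit constant times $(\ln K/K)^2$, to leading order as $K\to\infty$. An OR or an AND of biased sign units attains this value. With non-monotonic hidden units, the OR tree has no loss once $K$ is large. The proof also gives the optimal constant in the Gaussian influence inequality for increasing sets with small influences. No replica assumption is used.

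## I. Introduction

Shannon's theorem fixes the largest rate at which data can be sent reliably over a noisy channel [1]. Since Sourlas related decoding to spin glasses [2], statistical mechanics has been used to decide which structured codes reach this rate.

One family of such codes is built from perceptrons. Hosaka et al. [3] found that a perceptron with a non-monotonic transfer function can be optimal for lossy compression. Mimura and Okada [4] studied tree-like networks and observed that optimality requires the overlap between replicas to vanish. Cousseau, Mimura and Okada [5] then applied tree-like networks to error correction. Their replica calculation indicates that non-monotonic hidden units reach the capacity of the BAC, whereas the ordinary committee tree is suboptimal. They expected this failure to persist for infinitely many hidden units. Belief propagation for the non-monotonic codes was examined in [6].

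Related models have been studied in learning theory. Large committee trees were treated with replicas by Schwarze and Hertz [7]. For a single unit, rigorous results include the mutual information formula of Barbier et al. [8] and the moment calculations of Aubin et al. [9]. These works evaluate a given network.

Here we optimize over networks. Suppose that all units, including the output unit, must be monotonic, but that any number of layers may be placed on top of the $K$ hidden fields. How much rate must be lost, and which network loses the least? To our knowledge this question has not been considered. For the channels specified in Section II, we prove that the best rate $R_K$ at infinite codeword length satisfies

$$
C-R_K=(1+o(1))\,\frac{\chi^2\,m(a_C)^4}{C\ln 2}\left(\frac{\ln K}{K}\right)^2,\qquad K\to\infty. \tag{1}
$$

Here $C$ is the capacity, $a_C$ is the optimal input probability, $\chi$ is the curvature of the mutual information at $a_C$, and

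$$
m(a)=-\max(a,1-a)\,\ln\max(a,1-a). \tag{2}
$$

Monotonic networks therefore approach capacity, even on asymmetric channels. To leading order, none does better than a threshold on the largest or the smallest hidden field.

The logarithm in (1) comes from the theory of influences initiated by Kahn, Kalai and Linial [10] and Talagrand [11]. Its Gaussian version is due to Keller, Mossel and Sen [12], and another proof was given in [13]. Those inequalities hold up to a constant factor, which is not enough for (1). On the discrete cube, Rossignol [14] obtained a constant that is sharp when the bias and the measure of the set both tend to zero, with the OR function as the extremal example. We prove a Gaussian inequality for increasing sets with small influences that is asymptotically sharp at every value of the measure.

Sections II to IV describe the coding problem, the networks and the channel. Section V states the bounds, Section VI derives (1) from them, and Section VII discusses the result. The longer proofs are in the appendices.

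## II. Error correcting codes

A message $\boldsymbol s^0$, uniform on $\{-1,1\}^N$, is mapped to a codeword $\boldsymbol y_0\in\{-1,1\}^M$. The channel independently flips each $1$ with probability $p$ and each $-1$ with probability $r$, and outputs $\boldsymbol y$. Throughout,

$$
p>0,\qquad r>0,\qquad p+r<1. \tag{3}
$$

The encoder depends on random inputs $\boldsymbol x$ that the receiver knows. A rate $R>0$ is *achievable* if, with $M=\lceil N/R\rceil$, the probability that the optimal decoder fails to recover $\boldsymbol s^0$ exactly tends to zero as $N\to\infty$. This probability includes the average over $\boldsymbol x$.

## III. Error correcting codes using monotonic multilayer perceptrons

Fix $K$, let $N=Kn$, and divide each message into $K$ blocks of length $n$. The inputs $\boldsymbol x^1,\dots,\boldsymbol x^M$ are independent and uniform on $\{-1,1\}^N$. As in [5], the hidden fields and the codeword are

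$$
u_l^\mu(\boldsymbol s)=\frac{\boldsymbol s_l\cdot\boldsymbol x_l^\mu}{\sqrt n},\qquad
y_0^\mu=\mathcal F\big(u_1^\mu(\boldsymbol s^0),\dots,u_K^\mu(\boldsymbol s^0)\big),
$$

where $\mathcal F:\mathbb R^K\to\{-1,1\}$ is a Borel function.

We call the network *monotonic* if $\mathcal F$ is nondecreasing in every argument. This covers any arrangement of monotonic units with nonnegative couplings above the hidden fields. It excludes the parity tree with $K\ge2$, whose output unit is not monotonic.

Let $R(\mathcal F)$ be the supremum of the achievable rates, or zero if there are none. Let $R_K$ be the supremum of $R(\mathcal F)$ over monotonic networks. The limit $N\to\infty$ is thus always taken before $K\to\infty$.

Four networks will appear.

(I) The committee tree, $\mathcal F=\operatorname{sgn}\sum_l\operatorname{sgn}u_l$, with $K$ odd.

(II) The OR tree,
$$
\mathcal F=\operatorname{sgn}\big(\max_l u_l-k\big)=\operatorname{sgn}\Big(K-1+\sum_l\operatorname{sgn}(u_l-k)\Big),
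$$
which is a committee tree with biases.

(III) The AND tree, obtained from (II) by replacing $\mathcal F(\boldsymbol u)$ with $-\mathcal F(-\boldsymbol u)$.

(IV) The OR tree with non-monotonic hidden units, $\mathcal F=\operatorname{sgn}(\max_l|u_l|-k)$. Up to sign, its hidden units are those of [3]. Since it cannot distinguish $\boldsymbol s_l$ from $-\boldsymbol s_l$, we fix the first message bit of each block. This does not affect the limiting rate.

## IV. Capacity of the Binary Asymmetric Channel

Let $H$ be the binary entropy in nats. If the channel input is $1$ with probability $a$, the output law $P_a$ gives probability $\gamma(a)=r+(1-p-r)a$ to the symbol $1$. The mutual information and its curvature are

$$
\mathcal I(a)=H(\gamma(a))-aH(p)-(1-a)H(r),\qquad
\chi(a)=-\mathcal I''(a)=\frac{(1-p-r)^2}{\gamma(a)(1-\gamma(a))}.
$$

By (3), $\chi(a)$ is bounded above and bounded away from zero. Hence $\mathcal I$ has a unique maximizer $a_C\in(0,1)$, and $C=\mathcal I(a_C)/\ln2$. We write $\chi=\chi(a_C)$.

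It is convenient to label a channel input by the indicator $c\in\{0,1\}$ that it equals $1$. Direct calculation gives

$$
\sum_{y=\pm1}\frac{P(y|c)P(y|c')}{P_a(y)}=1+\chi(a)(c-a)(c'-a). \tag{4}
$$

## V. Analytical evaluation

Let $\boldsymbol z$ be a standard Gaussian vector in $\mathbb R^K$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a monotonic network put $f=(1+\mathcal F)/2$ and

$$
a=\mathbb E f(\boldsymbol z),\qquad I_l=\mathbb E[z_lf(\boldsymbol z)],\qquad W=\sum_{l=1}^K I_l^2 .
$$

When the other coordinates are fixed, $f$ is a step function of $z_l$ with some threshold $t_l\in[-\infty,\infty]$. Thus $I_l=\mathbb E\varphi(t_l)$, which is the geometric influence of [12].

### A. Rate bound for an arbitrary monotonic network

**Proposition 1.** *Every rate $R$ achievable by a monotonic network satisfies*

$$
R\ln2\le\mathcal I(a)-\frac R2\big[\lambda-\ln(1+\lambda)\big],\qquad \lambda=\frac{\chi(a)W}{R}. \tag{5}
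$$

*The bound also holds if only the expected fraction of wrong bits is required to vanish.*

The proof is in Appendix A. The subtracted term counts information that $\boldsymbol y$ carries about the inputs $\boldsymbol x$, which the receiver already has. Since $W>0$ unless $f$ is almost surely constant, no monotonic network reaches capacity exactly.

### B. Smallest influences of a monotonic network

Keller, Mossel and Sen [12, Theorem 1.5] proved that $\sum_l I_l/\sqrt{\ln(1/I_l)}\ge c\,a(1-a)$ for a universal $c>0$. We need the following sharp form.

**Theorem 2.** *For every $\varepsilon>0$ there is $\delta>0$ such that, in every dimension $K$, every nondecreasing Borel function $f:\mathbb R^K\to\{0,1\}$ with $\max_l I_l\le\delta$ satisfies*

$$
\sum_{l=1}^K\frac{I_l}{\sqrt{2\ln(1/I_l)}}\ge(1-\varepsilon)\,m(a). \tag{6}
$$

*Terms with $I_l=0$ are read as zero.*

The proof is in Appendix B. For every $a\in(0,1)$, the left side of (6) tends to $m(a)$ along a sequence of OR or AND trees, as the calculation in Section V C shows.

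**Corollary 3.** *For any sequence of monotonic networks with $K\to\infty$ and $a\to a_0$,*

$$
\liminf\frac{KW}{\ln K}\ge2\,m(a_0)^2 .
$$

*Proof.* Passing to a subsequence, we may assume that $W=O(\ln K/K)$. Then $\max_l I_l\to0$. Split the sum in (6) according to whether $I_l\le K^{\varepsilon-1}$. Applying the Cauchy–Schwarz inequality to the small terms gives

$$
(1-\varepsilon)m(a)\le\sqrt{\frac{KW}{2(1-\varepsilon)\ln K}}+K^{1-\varepsilon}W .
$$

The last term vanishes, and $\varepsilon$ is arbitrary. ∎

### C. Achievable rate using an OR tree

For the OR tree, $1-a=\Phi(k)^K$. Fix $a\in(0,1)$ and put $\xi=\Phi(-k)$ and $\Lambda=-\ln(1-a)$. As $K\to\infty$, we have $K\xi\to\Lambda$, $k^2\sim2\ln K$ and $\varphi(k)\sim k\xi$. Therefore

$$
I_l=\frac{(1-a)\varphi(k)}{1-\xi},\qquad W\sim2(1-a)^2\Lambda^2\,\frac{\ln K}{K}. \tag{7}
$$

Note that $(1-a)\Lambda=m(a)$ when $a\le1/2$. For this network the loss in Proposition 1 is the whole loss, to leading order.

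**Proposition 4.** *Choose $k$ so that $\Phi(k)^K=1-a_C$. For every $\varepsilon>0$ and all sufficiently large $K$, the OR tree achieves the rate*

$$
R=C-(1+\varepsilon)\frac{\chi^2W^2}{4C\ln2}. \tag{8}
$$

### D. Achievable rate using an OR tree with non-monotonic hidden units

**Proposition 5.** *Choose $k$ so that $(1-2\Phi(-k))^K=1-a_C$. There is $K_0(p,r)$ such that network (IV) has $R(\mathcal F)=C$ for all $K\ge K_0(p,r)$.*

Propositions 4 and 5 are proved in Appendix C.

## VI. Optimal code rate

### A. Tuning of the OR and AND trees

**Theorem 6.** *For every channel satisfying (3), the best monotonic rate $R_K$ obeys (1). The same formula holds for $C-R(\mathcal F)$ when $\mathcal F$ is the OR tree (if $a_C\le1/2$) or the AND tree (if $a_C\ge1/2$), with $k$ chosen so that $a=a_C$.*

*Proof.* If $a_C\le1/2$, substituting (7) in (8) shows that the loss of the OR tree is at most the right side of (1). Negating the inputs, the codeword and the received word exchanges $p$ with $r$, $a_C$ with $1-a_C$, and OR with AND. This gives the same bound for the AND tree when $a_C\ge1/2$. In particular, $R_K\to C$.

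Conversely, choose for each $K$ a monotonic network with an achievable rate $R\ge R_K-K^{-3}$. By (5), $\mathcal I(a)\to C\ln2$, so $a\to a_C$. Corollary 3 then gives

$$
\lambda\ge(1-o(1))\,\frac{2\chi\,m(a_C)^2}{C}\,\frac{\ln K}{K}.
$$

The function $\lambda-\ln(1+\lambda)$ is increasing and is asymptotic to $\lambda^2/2$ at zero. Substitution in (5) shows that the loss is at least the right side of (1). ∎

For the binary symmetric channel, $a_C=1/2$ and the result reads

$$
C-R_K\sim\frac{(\ln2)^3(1-2p)^4}{C}\left(\frac{\ln K}{K}\right)^2 .
$$

### B. Networks with unbiased sign units

Suppose that $\mathcal F$ is a monotonic Boolean function of the bits $\operatorname{sgn}u_l$. Then $I_l=\varphi(0)\operatorname{Inf}_l$, where $\operatorname{Inf}_l$ is the probability that flipping bit $l$ changes the output. Kahn, Kalai and Linial [10] proved that

$$
\sum_l\operatorname{Inf}_l^2\ge c\,\min(a,1-a)^2\,\frac{(\ln K)^2}{K}
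$$

for a universal $c>0$. By Proposition 1, every such network loses at least a channel-dependent constant times $(\ln K)^4/K^2$. Unbiased sign units therefore cannot attain (1), whatever monotonic layers follow them.

For the committee tree, $\operatorname{Inf}_l=2^{1-K}\binom{K-1}{(K-1)/2}$, so $W\to1/\pi^2$. Its loss stays bounded away from zero as $K\to\infty$, as expected in [5].

## VII. Conclusion and Discussion

We determined the leading order of the rate that a monotonic tree-like code with random inputs must lose on the BAC. One layer of biased sign units followed by an OR or AND gate attains it, and additional monotonic layers cannot improve the constant. Proposition 5 shows that the loss is due to monotonicity, since it disappears at finite $K$ when the hidden transfer function is changed.

The results concern optimal decoding and give no efficient decoder. They also do not identify the best monotonic network at a fixed $K$. A natural next question is whether the same networks are asymptotically optimal among monotonic ones for lossy compression.

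## Appendix A: Proof of the rate bound

The boundary of an increasing set meets each line parallel to $(1,\dots,1)$ in at most one point, so it has measure zero. The central limit theorem therefore gives $a_N:=\mathbb Ef(\boldsymbol u)\to a$ and $\mathbb E[u_lf(\boldsymbol u)]\to I_l$.

The $y^\mu$ are independent with law $P_{a_N}$. Let $g(y)$ be $y$ standardized under this law, and set

$$
\boldsymbol h=\frac1{\sqrt M}\sum_\mu g(y^\mu)\boldsymbol x^\mu,\qquad \Gamma=\frac1M\sum_\mu g(y^\mu)^2 .
$$

**Lemma A.** *In probability, $\Gamma\to1$ and $|\boldsymbol h|^2/N\to1+\lambda$. If all the $I_l$ are equal, then also $\boldsymbol h\cdot\boldsymbol s^0/N\to\sqrt\lambda$.*

*Proof.* The first claim is the law of large numbers. For the others, we may take $\boldsymbol s^0=(1,\dots,1)$ by a gauge transformation. For a site $i$ in block $l$,

$$
\mathbb E[g(y)|\boldsymbol x]=\sqrt{\chi(a_N)}\,(f(\boldsymbol u)-a_N),\qquad \mathbb E[x_i|\boldsymbol u]=u_l/\sqrt n .
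$$

Hence $\mathbb Eh_i\to\sqrt{K\chi(a)/R}\;I_l$ and $\operatorname{Var}h_i\to1$.

For $i\ne j$, the quantity $\mathbb E[x_ix_j|\boldsymbol u]$ equals $u_lu_{l'}/n$ for different blocks and $(u_l^2-1)/(n-1)$ within a block. Thus $\operatorname{Cov}(h_i,h_j)=O(1/n)$. The summands defining $\boldsymbol h$ are bounded, so $(h_i,h_j)$ converges, with all moments, to a pair of independent Gaussians. Its law depends only on the two blocks. Chebyshev's inequality gives the claims. ∎

By the chain rule for mutual information,

$$
\mathcal I(\boldsymbol s^0;\boldsymbol y|\boldsymbol x)=M\,\mathcal I(a_N)-\mathcal I(\boldsymbol x;\boldsymbol y).
$$

Under either error criterion, Fano's inequality shows that the left side is at least $N\ln2-o(N)$.

Now consider the product of the marginal laws of $\boldsymbol x$ and $\boldsymbol y$. Given $\boldsymbol y$, the variables $h_i/\sqrt\Gamma$ are independent weighted sums of fair signs with unit variance. Under this law, therefore,

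$$
\mathbb E\,e^{\theta|\boldsymbol h|^2/(2\Gamma)}\le(1-\theta)^{-N/2},\qquad 0\le\theta<1 .
$$

The variational formula for relative entropy, Lemma A and Fatou's lemma give

$$
\liminf\frac{\mathcal I(\boldsymbol x;\boldsymbol y)}N\ge\frac{\theta(1+\lambda)+\ln(1-\theta)}2 .
$$

Taking $\theta=\lambda/(1+\lambda)$ proves Proposition 1. ∎

## Appendix B: Proof of the influence inequality

We erase the coordinates gradually and follow a concave function of the conditional mean of $f$. The use of hypercontractivity goes back to [10, 11]. A continuous-time martingale approach to influences appears in [15], and hypercontractivity of the ordinary erasure channel is studied in [16]. Here the erasure rate of a coordinate depends on its value, which is what yields the sharp constant.

### 1. The concave function

Fix $\varepsilon\in(0,1)$. On $[\frac12-\eta,\frac12+\eta]$, replace $m$ by the parabola with the same values and slopes at the endpoints. The resulting function $B$ is symmetric and concave, its derivative is Lipschitz, and $B(x)\le\min(x,1-x)$. Put

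$$
\beta(x,y)=B(x)+B'(x)(y-x)-B(y).
$$

By convexity in $y$, the ratio $\beta(x,y)/|y-x|$ is largest at $y=0$ or $y=1$. For $x\le\frac12-\eta$,

$$
\beta(x,1)=1-x,\qquad \beta(x,0)=-\ln(1-x)-x\le x .
$$

For $\frac12-\eta\le x\le\frac12$, both ratios are at most $B(x)/x+B'(x)\le\ln2+(1-\ln2)+O(\eta)$. Using symmetry, we can therefore fix $\eta$, and then $A\ge1$, so that

$$
B\ge(1-\varepsilon)m,\qquad \beta(x,y)\le(1+\varepsilon)\min\{|y-x|,\,A(y-x)^2\}. \tag{B1}
$$

Choose $\kappa\in(0,\frac14]$ with $A^\kappa\le1+\varepsilon$, and put $q=1+\kappa$.

### 2. Quantization

Discard the coordinates with $I_l=0$, on which $f$ almost surely does not depend. Put $T_l=\sqrt{2\ln(1/I_l)}$ and $b_l=\sqrt{T_l}$. By the choice of $\delta$, we may assume that all the $T_l$ are large in terms of $\varepsilon$.

Let $f^l$ be $f$ with $z_l$ replaced by zero, and let $E_l=\{f\ne f^l\}$. Monotonicity gives $(f-f^l)z_l=\mathbf 1_{E_l}|z_l|$. Hence

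$$
\mathbb E[\mathbf 1_{E_l}|z_l|]=I_l,\qquad \mathbb P(E_l)=\mathbb E\,\Phi(-|t_l|)\le2I_l . \tag{B2}
$$

Let $V_l=\lfloor T_l^2z_l\rfloor$, with law $\pi_l$, and let $\bar f=\mathbb E[f|\boldsymbol V]$. In the cell containing $t_l$, the part lying farther from zero than $t_l$ has Gaussian measure at most $\varphi(t_l)/T_l^2$. The Efron–Stein inequality, applied conditionally on $\boldsymbol V$, therefore gives

$$
\mathbb EB(\bar f)\le2\,\mathbb E\operatorname{Var}(f|\boldsymbol V)\le2\sum_l I_l/T_l^2 . \tag{B3}
$$

Define the erasure rates

$$
w_l(v)=b_l+\ln\frac1{\pi_l(v)} .
$$

From now on we omit the index $l$ when it is fixed. With $\zeta=|z|+T^{-2}$, we have $\ln(1/\pi(V))\le\zeta^2/2+2\ln T+1$. For large $T$ this gives

$$
\kappa^{-1}+\ln2\le b\le w(V)\le\zeta^2/2+2b,\qquad \mathbb Ew^3\le8b^3,\qquad \mathbb Ew\le2b . \tag{B4}
$$

### 3. Hypercontractivity

At time $\tau>0$, a coordinate with value $v$ is observed with probability $e^{-\tau w(v)}$ and is otherwise erased, independently of the other coordinates. Let $\mathcal T_\tau$ denote conditional expectation given this observation.

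An erased coordinate has conditional law $\nu(v)\propto\pi(v)(1-e^{-\tau w(v)})$. Concavity of $x\mapsto1-e^{-\tau x}$, together with $w\ge b$ and $\mathbb Ew\le2b$, gives

$$
\pi(v)/2\le\nu(v)\le\pi(v)w(v)/b . \tag{B5}
$$

**Lemma B.** *Let $q_\tau=1+\kappa e^{-\tau/\kappa}$. Every bounded nonnegative function $G$ of $\boldsymbol V$ satisfies $\|\mathcal T_\tau G\|_q\le\|G\|_{q_\tau}$.*

*Proof.* Since $q_\tau\le q$, the inequality tensorizes by Minkowski's inequality, so one coordinate suffices. If $G\ne0$, normalize it so that $\sum_v\nu(v)G(v)=1$. Then $G(v)\le2/\pi(v)$ by (B5).

Put $\psi_s(x)=(x^s-1)/s-(x-1)$. Since $0\le q-q_\tau\le\tau$, for $0<x\le2/\pi(v)$ we have

$$
\frac{\psi_{q_\tau}''(x)}{\psi_q''(x)}=e^{-\tau/\kappa}x^{q_\tau-q}\ge e^{-\tau/\kappa}\Big(\frac{\pi(v)}2\Big)^\tau\ge e^{-\tau w(v)} .
$$

Both functions vanish at $1$ together with their first derivatives. Integrating twice gives $e^{-\tau w(v)}\psi_q(G(v))\le\psi_{q_\tau}(G(v))$.

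On an erasure, $\mathcal T_\tau G=1$. It follows that $\mathbb E\psi_q(\mathcal T_\tau G)\le\mathbb E\psi_{q_\tau}(G)$. The linear terms cancel, leaving

$$
\frac{\|\mathcal T_\tau G\|_q^q-1}{q}\le\frac{\|G\|_{q_\tau}^{q_\tau}-1}{q_\tau}\le\frac{\|G\|_{q_\tau}^{q}-1}{q}.
$$

The last step holds because $(x^s-1)/s$ is nondecreasing in $s$. ∎

Suppose that $0\le G\le1$ and $\mathbb EG=e^{-L}$. Lemma B gives $\mathbb E(\mathcal T_\tau G)^q\le e^{-Lq/q_\tau}$. Moreover,

$$
q/q_\tau-1\ge\tfrac45(1-e^{-1})\min(\tau,\kappa)\ge\tfrac12\min(\tau,\kappa).
$$

For any $x>0$, splitting the integral at $\tau=\kappa$ therefore gives

$$
\int_0^\infty xe^{-\tau x}\,\mathbb E(\mathcal T_\tau G)^q\,d\tau
\le e^{-L}\Big[\frac{x}{x+L/2}+e^{-\kappa(x+L/2)}\Big]
\le e^{-L}\,\frac{x+1/\kappa}{x+L/2}. \tag{B6}
$$

### 4. Integration over the erasure time

Let $\Psi(\tau)=\mathbb EB(\mathcal T_\tau\bar f)$. Then $\Psi(0+)=\mathbb EB(\bar f)$ and $\Psi(\infty)=B(a)$.

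Fix $l$. Let $G(v)$ be the conditional mean of $f$ given $V_l=v$ and the observations of the other coordinates, and let $\bar G=\sum_v\nu(v)G(v)$. Averaging over the observation of coordinate $l$ gives

$$
\Psi=\mathbb E\sum_v\pi(v)\Big[e^{-\tau w(v)}B(G(v))+(1-e^{-\tau w(v)})B(\bar G)\Big].
$$

Give each coordinate its own time and differentiate in the time of coordinate $l$, on which $\bar G$ also depends. The result is

$$
D_l(\tau)=\sum_v\pi(v)w(v)e^{-\tau w(v)}\,\mathbb E\,\beta(\bar G,G(v)).
$$

Termwise differentiation is valid, and the partial derivatives are continuous, because $\mathbb Ew<\infty$ and $B'$ is bounded and continuous. Thus $\Psi'=\sum_lD_l$.

Define

$$
\Delta_v=\mathbb P\big(E_l\,\big|\,V_l=v,(V_j)_{j\ne l}\big),\qquad e^{-L_v}=\mathbb E\Delta_v,
$$
$$
X_v=\mathcal T_\tau\Delta_v,\qquad \bar X=\sum_v\nu(v)X_v .
$$

Terms with $L_v=\infty$ are read as zero below. By (B2),

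$$
\sum_v\pi(v)e^{-L_v}\le2I_l,\qquad\text{and hence}\qquad w(v)+L_v\ge T^2/2 . \tag{B7}
$$

Comparing both $G(v)$ and $\bar G$ with the conditional mean of $f^l$ gives $|G(v)-\bar G|\le X_v+\bar X$. Apply (B1) and the inequality $\min(x,Ax^2)\le A^\kappa x^q$, separating the cases $\bar X\le\varepsilon X_v$ and $\bar X>\varepsilon X_v$. This gives

$$
\beta(\bar G,G(v))\le(1+\varepsilon)^4X_v^q+A'\bar X^2 ,
$$

where $A'$ depends only on $\varepsilon$. We estimate the contributions of the two terms to $\int_0^\infty D_l\,d\tau$.

*The term $X_v^q$.* By (B6), its contribution is at most

$$
\sum_v\pi(v)e^{-L_v}\,\frac{w(v)+1/\kappa}{w(v)+L_v/2}.
$$

For any $z$ in the cell $v$, (B4) and (B7) bound the fraction by

$$
\frac{4(w+b)}{2w+T^2}\le\frac{2\zeta^2}{\zeta^2+T^2}+\frac{12b}{T^2}\le\frac{|z|}T+13\,T^{-3/2}.
$$

Since $\pi(v)e^{-L_v}=\mathbb P(E_l,V_l=v)$, (B2) bounds the sum by $I_l/T+26I_lT^{-3/2}$.

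*The term $\bar X^2$.* We have $\sum_v\pi we^{-\tau w}\le2be^{-\tau b}$. By (B5), the Cauchy–Schwarz inequality and $X_v^2\le X_v^q$,

$$
\bar X^2\le\frac{\mathbb Ew^3}{b^2}\sum_v\frac{\pi(v)X_v^2}{w(v)}\le8b\sum_v\frac{\pi(v)X_v^q}{w(v)} .
$$

Applying (B6) with $x=b$ bounds the contribution by

$$
32b^2\sum_v\frac{\pi(v)e^{-L_v}}{w(v)\,(b+L_v/2)} .
$$

Both factors in the denominator are at least $b$. By (B7), one of them is at least $T^2/6$. The contribution is therefore at most $384\,I_lT^{-3/2}$.

Adding these estimates to (B3), we obtain

$$
(1-\varepsilon)m(a)\le B(a)\le\sum_l\frac{I_l}{T_l}\Big[(1+\varepsilon)^4+O_\varepsilon\big(T_l^{-1/2}\big)\Big].
$$

Taking $\delta$ small and renaming $\varepsilon$ proves Theorem 2. ∎

## Appendix C: Proof of the achievable rates

We use a first moment bound with two restrictions on the candidate messages. The first tests the information density for every subset of blocks, as is done for support recovery in [17]. The second involves the field $\boldsymbol h$ of Appendix A. It is a simple instance of conditioning on local fields before taking moments, an idea used in [18, 19].

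Put $a=a_C$, $\alpha=1/R$ and $\lambda=\alpha\chi W$, with $R$ as in (8). For large $K$,

$$
1\le\alpha\le2/C,\qquad \lambda=\Theta(\ln K/K),\qquad \alpha\mathcal I(a)-\ln2\ge(1+\varepsilon/2)\,\lambda^2/4 . \tag{C1}
$$

In this appendix, $A$ denotes constants depending only on the channel, which may change between occurrences. The symbols $o$ and $O$ refer to $K\to\infty$, while $o_N(1)$ refers to $N\to\infty$ at fixed $K$. We take $\boldsymbol s^0=(1,\dots,1)$ and say that unit $l$ *fires* if $u_l\ge k$.

### 1. The decoder

For $S\subseteq\{1,\dots,K\}$, put $\sigma=|S|/K$ and $a_S=1-(1-a)^{1-\sigma}$. Let $c_S$ indicate that some unit in $S$ fires, and let $e_S$ indicate that some unit outside $S$ fires. Define

$$
i_S=(1-c_S)\ln\frac{P(y|e_S)}{P_{a_S}(y)} .
$$

For the true message, the mean of $i_S$ tends to $J(\sigma)=(1-a)^\sigma\,\mathcal I(a_S)$.

We first show that $J$ is strictly concave. With $v=(1-a)^{1-\sigma}$ and $\psi(x)=x\chi(1-x)$, differentiation and $\mathcal I(1)=0$ give

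$$
J''(\sigma)=-(1-a)\Lambda^2\Big[\psi(v)-\frac1v\int_0^v\psi(x)\,dx\Big].
$$

The function $1/\chi(1-x)$ is concave and positive on $[0,1]$, so $\psi$ is strictly increasing. Hence $J''<0$ on $[0,1]$. Since $J(0)=\mathcal I(a)$ and $J(1)=0$, there is a channel constant $\kappa_1\in(0,1]$ such that

$$
J(\sigma)\ge(1-\sigma)\mathcal I(a)+\kappa_1\sigma(1-\sigma). \tag{C2}
$$

Call a message $\boldsymbol s$ *admissible* if

$$
\frac1M\sum_\mu i_S^\mu(\boldsymbol s)\ge J(\sigma)-\varepsilon_N\ \text{ for every }S,
\qquad \frac{\boldsymbol h\cdot\boldsymbol s}N\ge\sqrt\lambda-\varepsilon_N .
$$

The decoder returns a most likely admissible message. By Lemma A and the law of large numbers, we can let $\varepsilon_N\to0$ slowly enough that, with probability tending to one,

$$
\boldsymbol s^0\text{ is admissible},\qquad |\boldsymbol h|^2\le N(1+\lambda+\varepsilon_N),\qquad \Gamma\ge1-\varepsilon_N . \tag{C3}
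$$

Let $\mathcal E(\boldsymbol s)$ be the event that (C3) holds and that $\boldsymbol s$ is admissible and at least as likely as $\boldsymbol s^0$. It suffices to prove that $\sum_{\boldsymbol s\ne\boldsymbol s^0}\mathbb P(\mathcal E(\boldsymbol s))\to0$.

### 2. Correlation between codewords

Let $\rho_l=\boldsymbol s_l\cdot\boldsymbol s_l^0/n$. The joint firing probabilities of unit $l$ for the two messages converge to those of a Gaussian pair with correlation $\rho_l$. By compactness, the convergence is uniform in $\rho_l$.

The derivative of a bivariate Gaussian orthant probability with respect to the correlation is the density at the corner. The limiting correlation coefficient of the two firing indicators is therefore

$$
t(\rho)=\vartheta\int_0^\rho\frac{e^{k^2v/(1+v)}}{\sqrt{1-v^2}}\,dv,\qquad \vartheta=\frac{\varphi(k)^2}{\xi(1-\xi)}=\Theta(\lambda). \tag{C4}
$$

Write $t_+=\max(t,0)$. For each fixed $\delta\in(0,1)$ and large $K$,

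$$
t_+(\rho)\le A\lambda|\rho|+o(1)\rho^2\qquad(\rho\le1-\delta), \tag{C5}
$$
$$
1-t(\rho)\ge\tfrac16\sqrt{1-\rho}\qquad(\rho\ge0). \tag{C6}
$$

To prove (C5), note that $t\le0$ for $\rho\le0$ and that the integrand is bounded on $[0,k^{-2}]$. On $[0,1-\delta]$ it is at most $\delta^{-1/2}K^{1-\delta/2}$, because $e^{k^2/2}\le K$. For $\rho\ge k^{-2}$, we use this bound together with $\rho\le k^2\rho^2$.

To prove (C6), note that the numerator of the integrand is at least $e^{(k^2-1)/2}$ for $v\ge1-k^{-2}$. Since $t(1)=1$ and $\varphi(k)\ge k\xi$, we get $1-t(\rho)\ge\frac k3\sqrt{1-\rho}$ for $\rho\ge1-k^{-2}$. Monotonicity of $t$ covers the remaining values.

Use primes for the indicators associated with $\boldsymbol s$. In the Gaussian limit, for $\sigma<1$,

$$
\begin{aligned}
\operatorname{Cov}(e_S,e_S')&=(1-a_S)^2\Big[\prod_{l\notin S}\Big(1+\frac{\xi\,t(\rho_l)}{1-\xi}\Big)-1\Big]\\
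&\le\frac{a_S(1-a_S)}{K-|S|}\sum_{l\notin S}t_+(\rho_l).
\end{aligned} \tag{C7}
$$

The inequality follows from the arithmetic–geometric mean inequality and the convexity of $x\mapsto(1+\xi x/(1-\xi))^{K-|S|}$ on $[0,1]$.

### 3. Two bounds on the number of competing messages

There are at most $(n+1)^K$ overlap profiles $\boldsymbol\rho$. The number of messages with a given profile is at most $\exp[n\sum_lH(\frac{1-\rho_l}2)]$. We say that a profile has *growth rate at most* $G$ if the sum of $\mathbb P(\mathcal E(\boldsymbol s))$ over its messages is at most $e^{N(G+o_N(1))}$. The error terms below are uniform over profiles.

For a given profile, set

$$
S=\{l:\rho_l>1-\delta\},\qquad Y=\frac1K\sum_{l\in S}\sqrt{1-\rho_l},\qquad D=\frac1K\sum_{l\notin S}\rho_l^2 .
$$

Let $\omega=\sup_{0<x\le\delta}H(x/2)/\sqrt x$, which tends to zero with $\delta$. Since $H(\frac{1-\rho}2)\le\ln2-\rho^2/2$,

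$$
\frac1K\sum_lH\Big(\frac{1-\rho_l}2\Big)\le\omega Y+(1-\sigma)\ln2-\frac D2 . \tag{C8}
$$

*First bound.* Conditioning on $(c_S,c_S')$ and using (4) gives

$$
\mathbb E\,e^{i_S(\boldsymbol s)}=1+\mathbb P(c_S=c_S'=0)\,\chi(a_S)\operatorname{Cov}(e_S,e_S')+o_N(1). \tag{C9}
$$

Since $a_S\le(K-|S|)\xi$, (C7) bounds the middle term by $AK^{-1}\sum_{l\notin S}t_+(\rho_l)$. Apply Markov's inequality to $\exp\sum_\mu i_S^\mu(\boldsymbol s)$. With (C1), (C2), (C5) and (C8), and after completing the square in each $\rho_l$, this bounds the growth rate by

$$
G_1=\omega Y-\kappa_1\sigma(1-\sigma)-D/4+A\lambda^2 .
$$

*Second bound.* Let $c,c'$ be the indicators of the two codeword bits, and let $Z=\sqrt{r(1-p)}+\sqrt{p(1-r)}<1$. The Bhattacharyya bound gives

$$
\mathbb P(\mathcal E(\boldsymbol s))\le\exp\big[-M(1-Z)\,\mathbb P(c\ne c')\big]. \tag{C10}
$$

By (C6), and (C7) applied to the empty set, $\mathbb P(c\ne c')\ge a(1-a)Y/3-o_N(1)$. With $\kappa_2=(1-Z)a(1-a)/3$, the growth rate is thus also at most

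$$
G_2=(1-\sigma)\ln2-(\kappa_2-\omega)Y .
$$

Fix $\delta$, depending only on the channel, so that $\omega\le\kappa_1\kappa_2/16$.

### 4. Profiles with $0<\sigma<1$

If $Y\ge4(1-\sigma)/\kappa_2$, then $G_2\le-(1-\sigma)\le-1/K$. Otherwise, since also $Y\le\sigma$, we have $Y\le8\sigma(1-\sigma)/\kappa_2$. In that case

$$
G_1\le-\frac{\kappa_1}2\sigma(1-\sigma)+A\lambda^2\le-\frac{\kappa_1}{4K}+A\lambda^2 ,
$$

which is negative for large $K$.

### 5. Profiles with $\sigma=1$

Let $j\ge1$ be the largest Hamming distance between corresponding blocks of $\boldsymbol s$ and $\boldsymbol s^0$. Since $G_2\le-\kappa_2Y/2$, the messages with $j>\delta'n$ contribute $o_N(1)$ for every fixed $\delta'>0$.

Suppose that $j\le\delta'n\le n/16$. In a block at distance $j$, the two fields are $(U\pm U')/\sqrt n$, where $U$ and $U'$ are independent sums of $n-j$ and $j$ fair signs. The Paley–Zygmund and Chebyshev inequalities give

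$$
\mathbb P\big(\sqrt j/2\le|U'|\le\sqrt n\big)\ge\tfrac3{16}-\tfrac1{16}.
$$

Given such a value of $U'$, there are $|U'|$ lattice values of $U$ for which exactly one of the two fields reaches $k$. By the local central limit theorem, each has probability at least a $K$-dependent constant times $n^{-1/2}$. Independently, with probability bounded away from zero, no other unit fires for either message.

Hence $\mathbb P(c\ne c')$ is at least a $K$-dependent constant times $\sqrt{j/n}$. By (C10), these messages contribute at most

$$
\sum_{1\le j\le\delta'n}\exp\Big[Kj\ln\frac{en}j-\kappa_3\sqrt{jn}\Big]
$$

for some $\kappa_3=\kappa_3(K,p,r)>0$. This sum tends to zero if $\delta'$ is small enough.

### 6. Profiles with $\sigma=0$

The bound $G_1$ disposes of these profiles unless $D\le A\lambda^2$. In the remaining case, $\max_l|\rho_l|=O(\ln K/\sqrt K)$ and $\bar\rho:=K^{-1}\sum_l\rho_l=O(\lambda)$.

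Equation (C4) gives $t(\rho_l)=\vartheta[\rho_l+O(k^2\rho_l^2)]$. Substitute this in the equality in (C7), and use $1+x\le e^x$ and (7). The result is

$$
\alpha\chi\operatorname{Cov}(c,c')\le\lambda\bar\rho+o(\lambda^2).
$$

Let $\mathcal A$ be the event that $\Gamma\ge1-\varepsilon_N$ and that $\boldsymbol s$ passes the information test for $S=\emptyset$. By (C8), (C9) and $D\ge\bar\rho^2$, the sum of $\mathbb P(\mathcal A)$ over the profile has growth rate at most

$$
\ln2-\alpha\mathcal I(a)-\frac{\bar\rho^2}2+\lambda\bar\rho+o(\lambda^2)\le\ln2-\alpha\mathcal I(a)+\frac{\lambda^2}2+o(\lambda^2). \tag{C11}
$$

The conditions on $\boldsymbol h$ reduce this by $\lambda^2/4$, as we now show. Put $\boldsymbol d=\sqrt\lambda(\boldsymbol s^0+\boldsymbol s)$. On $\mathcal E(\boldsymbol s)$, expanding the square gives, for large $N$,

$$
\frac{|\boldsymbol h-\boldsymbol d|^2}N\le1-\lambda+2\lambda\bar\rho+o_N(1)\le1-\lambda',\qquad \lambda':=\lambda-A\lambda^2 . \tag{C12}
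$$

Divide the sites into $2K$ groups according to their block and the sign of $s_i$. Condition on $\boldsymbol y$ and on the sum of each $\boldsymbol x^\mu$ over each group. These data determine $\mathcal A$. Given them, the restrictions of the $\boldsymbol x^\mu$ to the groups are independent and uniform subject to their sums.

Reveal the columns $(x_i^\mu)_{\mu\le M}$ one at a time, leaving out the last $\lceil\eta N\rceil$ columns of each group, where $\eta>0$ is small. Given the past, the entries of column $i$ are independent. The mean $m_i^\mu$ of entry $\mu$ is the average of $\boldsymbol x^\mu$ over the unrevealed sites of the group.

Call column $i$ *regular* if $M^{-1}\sum_\mu(m_i^\mu)^2\le\eta$. This event is determined by the past. Unconditionally, the $m_i^\mu$ are independent over $\mu$, and each is an average of at least $\eta N$ fair signs. Thus $\mathbb E\exp[\eta N(m_i^\mu)^2/4]\le\sqrt2$. The probability that some revealed column is not regular is at most

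$$
N\,2^{M/2}e^{-\eta^2NM/4},
$$

which is negligible even after summing over all $2^N$ messages.

On $\mathcal A$, for a regular column and large $N$, the conditional variance of $h_i$ is at least $1-A\eta$. A Gaussian $X$ with variance $v$ and any mean satisfies $\mathbb Ee^{-\theta X^2/2}\le(1+\theta v)^{-1/2}$ for $\theta>0$. The Berry–Esseen theorem therefore gives

$$
\mathbb E\big[e^{-\theta(h_i-d_i)^2/2}\,\big|\,\text{past}\big]\le\big(1+\theta(1-A\eta)\big)^{-1/2}+o_N(1).
$$

Multiply these bounds over the revealed columns and apply Markov's inequality with $\theta=\lambda'/(1-\lambda')$. Then let $N\to\infty$, followed by $\eta\to0$. This shows that imposing (C12) lowers the bound (C11) by at least

$$
-\tfrac12\big[\lambda'+\ln(1-\lambda')\big]\ge\tfrac14\lambda'^2=\tfrac14\lambda^2-o(\lambda^2).
$$

By (C1), the resulting growth rate is at most $-\varepsilon\lambda^2/8+o(\lambda^2)$, which is negative for large $K$. This proves Proposition 4. ∎

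### 7. Non-monotonic hidden units

Fix $R\in[C/2,C)$. A unit now fires if $|u_l|\ge k$, so $\xi=2\Phi(-k)$. Use the same decoder without the conditions on $\boldsymbol h$ and $\Gamma$. Negating a block does not change the codeword. At the cost of a factor $2^K$ in the count, we may thus assume that all $\rho_l\ge0$. The fixed bits ensure that only the true message has all $\rho_l=1$.

Equation (C4) becomes

$$
t(\rho)=\frac{2\varphi(k)^2}{\xi(1-\xi)}\int_0^\rho\frac{e^{k^2v/(1+v)}-e^{-k^2v/(1-v)}}{\sqrt{1-v^2}}\,dv .
$$

For $v\le k^{-2}$ the numerator is $O(k^2v)$, so (C5) improves to $t(\rho)\le o(1)\rho^2$. For $v\ge1-k^{-2}$ the numerator is at least half of its first term, so (C6) still holds.

The bounds $G_1$ and $G_2$ follow as before, now without the term $A\lambda^2$. The arguments for $\sigma>0$ apply unchanged. For $\sigma=0$, (C8) and (C9) bound the growth rate by

$$
\ln2-\alpha\mathcal I(a)-D/4\le(1-C/R)\ln2<0 .
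$$

The required size of $K$ does not depend on $R\in[C/2,C)$. Together with Shannon's converse, this proves Proposition 5. ∎
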